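\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{cite}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\diag}{\operatorname{Diag}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\cas}{\operatorname{cas}}
\newcommand{\M}{\mathcal M}

\title{Exact Low-Rank Maximum Likelihood for Disassortative Tables:
The Zhu--Jiang--Gao Conjecture and a Hadamard Obstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the best rank-$r$ Kullback--Leibler (KL) approximations of the $n\times n$ table with diagonal entries $s$ and off-diagonal entries $t>s\ge0$. For $r=2$ this is maximum likelihood estimation in the two-class latent class model. Zhu, Jiang, and Gao conjectured that an optimum fits one $2\times2$ principal submatrix and is uniform elsewhere. We prove the conjecture for every $n$ and show that, for $s>0$, every local maximum is global. The proof applies an analogue of the gauge-fixed convex potential of shared-marginal KL projection to the likelihood equations. We then treat every rank: the maximizers correspond exactly to the partitions of the $n$ states into $n-r+1$ blocks of nearly equal size. Beyond rank two, these matrices need not be mixtures of $r$ product distributions. For $n\ge2r-2$ they are such mixtures whenever $t\le3s$, while for $s=0$ they are such mixtures if and only if a Hadamard matrix of order $r$ exists.
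\end{abstract}

\section{Introduction}
\label{sec:intro}
The latent class model explains a table of co-occurrence counts by a mixture of $r$ product distributions. In machine learning it is known as probabilistic latent semantic analysis~\cite{Hofmann}, and fitting it is equivalent to nonnegative matrix factorization under KL loss~\cite{LeeSeung,GaussierGoutte}. The likelihood is not concave in the factors. When the table lies outside the model, the global maximizer is known in very few cases, so the output of a local method can rarely be compared with the true optimum.

Even the most symmetric tables are difficult. Consider the likelihood
\begin{equation}
\label{eq:likelihood}
\prod_{i=1}^n p_{ii}^{\,s}\prod_{i\ne j}p_{ij}^{\,t}
\end{equation}
over probability matrices $(p_{ij})$ of rank at most $r$. The single instance $n=4$, $r=2$, $s=4$, $t=2$ was Sturmfels' 100 Swiss Francs problem~\cite{PachterSturmfels,Sturmfels}. Zhu, Jiang, and Gao solved it and ended with conjectures on two further regimes~\cite{ZJG}. For $s>t$ they predicted that the optimum merges the states into two equal clusters. For $0<s\le t$ they predicted a solution of a different kind~\cite[Conjecture~13]{ZJG}: for every $n\ge2$, a global maximizer of rank at most two is
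\begin{equation}
\label{eq:conjecture}
\frac1{n^2}\Big(\ones\ones^\top-\frac{t-s}{t+s}\,(e_1-e_n)(e_1-e_n)^\top\Big).
\end{equation}

This paper concerns the second regime, which we call disassortative because equal states occur together less often than distinct ones. Its extreme case $s=0$ is the adjacency matrix of the complete graph. The conjecture says that the estimator spends its whole second component on two states and leaves the other $n-2$ untouched. Spectral arguments do not detect this. Under squared loss all directions orthogonal to $\ones$ are equally good, so the choice is made entirely by the higher-order terms of the logarithm.

One step of our two-class proof draws on Hu's analysis of the doubly stochastic (DS) factorization $U\diag(g)^{-1}V^\top$ with a shared column marginal~\cite{Hu}. There the row variables of a KL problem are eliminated, and the two factors become opposite exponential tilts, by $e^z$ and $e^{-z}$. The remaining potential is strictly convex modulo constants, and its gradient is the mismatch between two marginals. We find the same structure in the rank-two likelihood equations, where it forces every local maximizer to be symmetric. In higher rank we eliminate the rows through an exact KL dual, and are left with an inequality for orthogonal projections.

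The contributions are the following.
\begin{itemize}[leftmargin=1.25em]
\item \textbf{The two-class conjecture.} Theorem~\ref{thm:two} proves that \eqref{eq:conjecture} is optimal for all $n$ and all $0<s<t$, and that up to relabeling there is no other local maximum.
\item \textbf{All maximizers in every rank.} Theorem~\ref{thm:main} gives the optimal value and the complete set of maximizers of \eqref{eq:likelihood} for all $1\le r\le n$ and $0\le s<t$.
\item \textbf{A criterion for attainment by $r$ latent classes.} For $n\ge2r-2$, Theorem~\ref{thm:latent} shows that attainment is governed by a threshold that depends only on $r$. Corollary~\ref{cor:hadamard} deduces that the Hadamard conjecture is equivalent to a formula for the optimal likelihood of the complete graph.
\end{itemize}

Section~\ref{sec:method} states the results and sketches the longer arguments. The appendices prove them in full.

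\section{Related Work}
\label{sec:related}
\subsection{Global likelihood maximization in latent class models}
Fienberg, Hersh, Rinaldo, and Zhou studied the geometry of the model and obtained partial results on the Swiss Francs table~\cite{FHRZ}. The solution in~\cite{ZJG} writes a rank-two optimum as $1+a_ib_j$, proves that $a$ and $b$ are proportional, and then limits the number of distinct coordinates. Our two-class proof follows that outline. Their proportionality step, however, uses polynomial identities and numerical bounds specific to one $4\times4$ table, and they report that a Gr\"obner basis computation did not finish for $n=5$. Numerical algebraic geometry can enumerate the critical points of an individual small table~\cite{HRS}. We know of no earlier proof of \eqref{eq:conjecture} for general $n$, or of a solution of the disassortative problem in general rank.

\subsection{Likelihood duality and nonnegative rank}
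Hauenstein, Rodriguez, and Sturmfels conjectured~\cite{HRS}, and Draisma and Rodriguez proved~\cite{DR}, that for generic data an entrywise product pairs the critical points of rank $r$ with those of rank $n-r+1$. The equality case of Proposition~\ref{prop:dual} is this pairing. The pairing alone does not say which critical point is best. Rank and nonnegative rank agree up to two~\cite{CohenRothblum}. From rank three on, the latent class estimate can lie on the boundary of the mixture model and differ from the rank-constrained estimate~\cite{KRS}. Our criterion for this event is a relative of the classical correspondence between Hadamard matrices and regular simplices inscribed in a cube~\cite{HKL}.

\subsection{Shared-marginal factorizations}
Factors linked by a common marginal were developed for low-rank optimal transport~\cite{Forrow,Scetbon}. Hu~\cite{Hu} reduces the joint KL projection onto such factors to $r-1$ dual variables and applies it to DS clustering. That work establishes stationarity of a descent method and does not consider global optima. The one-factor model $U=V$ under KL loss is studied in~\cite{DCD}.

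\section{Proposed Method}
\label{sec:method}

\subsection{Shared-marginal form of the likelihood problem}
Let $n\ge2$ and $0\le s<t$. The case $s=t$ is trivial, since the table then has rank one. Put $J=\ones\ones^\top$ and
\[
\gamma=1-\frac st\in(0,1],\qquad
\theta=\frac{t-s}{t+s}=\frac{\gamma}{2-\gamma},\qquad
Q=J-\gamma I .
\]
With $P=(n^2p_{ij})$, maximizing \eqref{eq:likelihood} is the same as maximizing
\[
F(P)=\sum_{i,j}Q_{ij}\log P_{ij}
\quad\text{over}\quad
\M_r=\{P\ge0:\ \ones^\top P\ones=n^2,\ \rank P\le r\},
\]
where $0\log0=0$. The uniform table has $F(J)=0$. The $r$-class latent class model is the subset $\M_r^+\subseteq\M_r$ of sums of at most $r$ nonnegative rank-one matrices. Both sets are compact, and $\M_2^+=\M_2$~\cite{CohenRothblum}. Local maximizers are always understood to have finite value.

\begin{proposition}[Exact DS structure]
\label{prop:ds}
Let $P$ be a local maximizer of $F$ on $\M_r$ or on $\M_r^+$. Then $P/n$ is doubly stochastic, and $X=J-P$ satisfies $X\ones=X^\top\ones=0$ and $\rank X\le r-1$. Moreover, every $P\in\M_r^+$ for which $P/n$ is doubly stochastic can be written, with at most $r$ columns, as
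\begin{equation}
\label{eq:shared}
P=nU\diag(g)^{-1}V^\top,\qquad U,V\ge0,\quad U\ones=V\ones=\ones,\quad U^\top\ones=V^\top\ones=g>0 .
\end{equation}
\end{proposition}

\begin{proof}
Rescaling the rows from sums $\rho_i$ to sums $\rho_i'$ with the same total preserves both models and changes $F$ by $(n-\gamma)\sum_i\log(\rho_i'/\rho_i)$. By strict concavity, moving $\rho$ toward $n\ones$ increases $F$ unless $\rho=n\ones$. The same holds for columns. Hence $P$ preserves $\ones^\perp$ and acts there as $-X$, so $\rank P=1+\rank X$. Finally, if $P=\sum_ka_kb_k^\top$ with nonzero $a_k,b_k\ge0$, take $g_k=\|a_k\|_1\|b_k\|_1/n$ and columns $U_k=a_k\|b_k\|_1/n$ and $V_k=b_k\|a_k\|_1/n$.
\end{proof}

For $x\le1$, and for matrices with entries at most one, define
\[
A(x)=x+(1-\gamma)\log(1-x),\qquad \zeta(x)=-x-\log(1-x),\qquad
H(X)=\sum_iA(X_{ii})-\sum_{i\ne j}\zeta(X_{ij}).
\]
If $\gamma=1$, then $A(x)=x$. In all cases $A$ has its unique maximum at $\gamma$. When the entries of $X$ sum to zero,
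\begin{equation}
\label{eq:FH}
F(J-X)=H(X).
\end{equation}

The candidate maximizers are indexed by partitions $\pi$ of $\{1,\dots,n\}$:
\[
P^\pi_{ij}=
\begin{cases}
\dfrac{m}{m-\gamma}\,Q_{ij},& i,j\text{ lie in a common block of size }m\ge2,\\[1ex]
1,&\text{otherwise.}
\end{cases}
\]
Let $K^\pi$ be the orthogonal projection that averages within blocks. Then $X^\pi=J-P^\pi$ is block diagonal. On a block of size $m\ge2$ it equals $I-K^\pi$ multiplied by $\omega_m=\gamma m/(m-\gamma)$. Consequently $\rank P^\pi=n-|\pi|+1$ and $F(P^\pi)=\sum_{B\in\pi}G(|B|)$, where $G(1)=0$ and
\[
G(m)=m(m-\gamma)\log\frac m{m-\gamma}+m(1-\gamma)\log(1-\gamma)\qquad(m\ge2).
\]
A partition is \emph{equitable} if its block sizes differ by at most one.

\subsection{Eliminating the rows by KL duality}
\begin{proposition}[Exact dual bound]
\label{prop:dual}
If $X$ and $Y$ have entries at most one, then
\[
H(X)+H(Y)\le nA(\gamma)+\langle X,Y\rangle ,
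\]
with equality if and only if $(1-X_{ij})(1-Y_{ij})=Q_{ij}$ for all $i,j$. In particular,
\begin{equation}
\label{eq:tight}
F(P^\pi)=nA(\gamma)-H(\gamma K^\pi).
\end{equation}
\end{proposition}

\begin{proof}
For a pair of entries $x,y$, let $w=1-(1-x)(1-y)\le1$. Off the diagonal, $-\zeta(x)-\zeta(y)=xy-\zeta(w)\le xy$, with equality exactly when $w=0$. On the diagonal, $A(x)+A(y)=xy+A(w)\le xy+A(\gamma)$, with equality exactly when $w=\gamma$. The pair $(X^\pi,\gamma K^\pi)$ meets these conditions and has inner product zero.
\end{proof}

If $K$ is the orthogonal projection onto a subspace of $\ker X$, then $Y=\gamma K$ bounds the likelihood in terms of that subspace alone.

\subsection{Two latent classes}
\begin{theorem}[The Zhu--Jiang--Gao conjecture]
\label{thm:two}
Let $0<s<t$. The local maximizers of $F$ on $\M_2$ are exactly the matrices
\[
J-\theta(e_i-e_j)(e_i-e_j)^\top,\qquad i<j,
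\]
and all of them are global maximizers.
\end{theorem}

\emph{Proof sketch.}
At a local maximizer, $X_{ij}=v_iv_je^{z_i-z_j}$. The likelihood equations make $z$ a critical point of a potential that is strictly convex modulo constants. Since $z=0$ is also critical, $X=vv^\top$. The nonzero coordinates of $v$ lie in one level set of a strictly concave function, and a repeated nonzero coordinate gives an ascent direction. Appendix~\ref{app:two} contains the details.

\subsection{Exact maximizers in every rank}
\begin{theorem}[Global maximizers under a rank constraint]
\label{thm:main}
Let $0\le s<t$ and $1\le r\le n$. The maximizers of $F$ on $\M_r$ are exactly the matrices $P^\pi$ for which $\pi$ is an equitable partition into $q=n-r+1$ blocks. In particular, if $n\ge2r-2$, then $\pi$ consists of $r-1$ pairs and $n-2r+2$ singletons, and
\[
\max_{\M_r}F=(r-1)\,G(2).
\]
\end{theorem}

\emph{Proof sketch.}
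If $q\le n/2$, we apply Proposition~\ref{prop:dual} with $Y=\gamma K$, where $K$ has rank $q$. Each row of $K$ has an effective block size, which need not be an integer. We show that the loss from fractional membership always exceeds the gain from a fractional size. If $q>n/2$, the choice $\gamma K$ can be too weak. We instead relax the rank constraint to a bound on the number of positive eigenvalues of $(X+X^\top)/2$. At a relaxed optimum, $X$ and its gradient $Y$ annihilate each other, and $X+Y-\gamma I$ is a signed graph Laplacian. Both matrices are therefore positive semidefinite, which reduces the problem to an inequality for one row. Appendices~\ref{app:large} and~\ref{app:small} treat the two cases.

\subsection{Attainment by the latent class model}
For $r\ge2$, let $\theta_r$ be the largest $\vartheta$ for which there are a probability vector $\lambda\in\R^r$ and matrices $C,D\in[-1,1]^{(r-1)\times r}$ with
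\begin{equation}
\label{eq:threshold}
C\lambda=D\lambda=0,\qquad C\diag(\lambda)D^\top=\vartheta I_{r-1}.
\end{equation}
The largest value exists by compactness and is at most one.

\begin{theorem}[Rank versus number of classes]
\label{thm:latent}
Let $2\le r\le n$.
\begin{enumerate}[label=(\roman*)]
\item Suppose $n\ge2r-2$. If $\theta\le\theta_r$, then $F$ has the same maximizers on $\M_r^+$ as on $\M_r$. If $\theta>\theta_r$, then $\max_{\M_r^+}F<\max_{\M_r}F$.
\item We have $\theta_r\ge1/2$, so the first alternative holds whenever $t\le3s$. Moreover, $\theta_r=1$ if and only if a Hadamard matrix of order $r$ exists.
\item If $\theta\le1/200$, then $F$ has the same maximizers on $\M_r^+$ as on $\M_r$ for every $n$ and $r$.
\end{enumerate}
\end{theorem}

\emph{Proof sketch.}
By Theorem~\ref{thm:main}, the question is whether $P^\pi$ has a factorization \eqref{eq:shared}. When the blocks are pairs and singletons, the shared-marginal constraints become \eqref{eq:threshold} with $\lambda=g/n$. At $\vartheta=1$ they force $C=D$ to be a sign matrix. Part (iii) uses Rudin--Shapiro polynomials. The proof is in Appendix~\ref{app:latent}.

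Setting $s=0$ gives $\theta=1$ and $G(2)=\log4$, and hence the following statement.

\begin{corollary}[Latent classes of the complete graph]
\label{cor:hadamard}
Let $r\ge2$ and $n\ge2r-2$. Every mixture $(p_{ij})$ of $r$ product distributions on $\{1,\dots,n\}^2$ satisfies
\[
\prod_{i\ne j}(n^2p_{ij})\le4^{\,r-1}.
\]
Some mixture attains equality if and only if a Hadamard matrix of order $r$ exists. Thus the Hadamard conjecture holds if and only if equality is attained whenever $4$ divides $r$.
\end{corollary}

\begin{remark}[Both factors are needed]
The matrices $P^\pi$ are symmetric, but no nonuniform one has a factorization with $U=V$. Indeed, $U=V$ in \eqref{eq:shared} gives $P\succeq0$. Then $X\preceq0$, so $X_{ii}\le0$ and $F(P)=H(X)\le0$. On these tables the one-factor DS model does not improve on the uniform table at any rank.
\end{remark}

\begin{remark}[Borrowed ingredients]
The tilted potential is adapted from~\cite{Hu}, where the dual elimination of rows and the passage to the symmetric part have loose analogues. Its projection theorem does not apply verbatim, because maximum likelihood optimizes the other argument of the KL divergence. The marginal identity in Proposition~\ref{prop:ds} is known~\cite{ZJG,HoVanDooren}. Bounding rank by the inertia of a symmetric part goes back to Graham and Pollak~\cite{GrahamPollak}, and \eqref{eq:leverage} is the standard leverage-score bound. The main new steps are Lemmas~\ref{lem:projection}--\ref{lem:row}.
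\end{remark}

\section{A Worked Example}
Table~\ref{tab:example} evaluates the theorems for the complete graph on six vertices. Each unit of rank adds one fitted pair until the states are exhausted, and the blocks grow only after that. Three latent classes cannot reach the rank-three optimum, whereas four classes reach the rank-four optimum.

\begin{table}[ht]
\centering
\caption{Exact optima for $n=6$ and $s=0$.}
\label{tab:example}
\begin{tabular}{clll}
\toprule
$r$ & Block sizes & $\max_{\M_r}F$ & Attained in $\M_r^+$ \\
\midrule
2 & $2,1,1,1,1$ & $\log4\approx1.386$ & yes \\
3 & $2,2,1,1$ & $2\log4\approx2.773$ & no \\
4 & $2,2,2$ & $3\log4\approx4.159$ & yes \\
5 & $3,3$ & $12\log(3/2)\approx4.866$ & not decided here \\
6 & $6$ & $30\log(6/5)\approx5.470$ & yes \\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}
These tables give test instances of every size and rank on which the global optimum of KL factorization is known although the model is misspecified. They also show that a localized fit can be an effect of the loss. The data are invariant under all relabelings of the states, yet for $n>2r-2$ every rank-$r$ optimum singles out $2r-2$ of them.

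The rank-constrained problem is solved completely, but the latent class problem is not. When $\theta>\theta_r$, we show that its optimum is strictly smaller without identifying it. Corollary~\ref{cor:hadamard} shows that evaluating that optimum exactly for every $r$ would decide the Hadamard conjecture. For $n<2r-2$, we prove attainment only under the condition in Theorem~\ref{thm:latent}(iii), whose constant is not optimized. The absence of spurious local maxima is proved only for $r=2$, and it refers to the matrix $P$ rather than to a particular parameterization. The regime $s>t$ is outside the scope of this paper.

\section{Conclusion}
For a table with diagonal $s$ and off-diagonal $t>s$, the rank-$r$ maximum likelihood estimates are given by equitable partitions into $n-r+1$ blocks. Rank two confirms the conjecture of Zhu, Jiang, and Gao. In higher rank, the shared-marginal constraints determine whether $r$ latent classes attain the same likelihood. For a complete graph with $n\ge2r-2$, they do so exactly at the orders of Hadamard matrices.

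\appendices

\section{Proof of the two-class theorem}
\label{app:two}
\begin{proof}[Proof of Theorem~\ref{thm:two}]
Let $P$ be a local maximizer. Its entries are positive because $s>0$. By Proposition~\ref{prop:ds}, $X=J-P$ has rank at most one and zero marginals. It is nonzero, since $H(\epsilon vv^\top)=\gamma\epsilon\|v\|^2+O(\epsilon^2)$ for $v\perp\ones$. Thus $X=ab^\top$ with nonzero $a,b\perp\ones$.

\textbf{Step 1: a shared marginal.}
Any small change of $a$ alone, or of $b$ alone, keeps the total of $X$ equal to zero and is feasible. Let $N(x)=x\zeta'(x)=x^2/(1-x)$. Then $xA'(x)=\gamma x/(1-x)-N(x)$, so stationarity of \eqref{eq:FH} gives
\begin{equation}
\label{eq:balance}
\sum_jN(X_{ij})=\frac{\gamma X_{ii}}{1-X_{ii}}=\sum_jN(X_{ji}).
\end{equation}
If $a_i\ne0$ or $b_i\ne0$, one of the sums is positive, so $a_ib_i>0$. Hence $a$ and $b$ have a common support $S$, on which we can write $a_i=v_ie^{z_i}$ and $b_i=v_ie^{-z_i}$ with $0<|v_i|<1$. Set $v_i=0$ outside $S$.

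\textbf{Step 2: the tilt is constant.}
On the convex set where all its arguments are below one, consider
\[
\psi(z')=\sum_{i,j\in S}\zeta\big(v_iv_je^{z_i'-z_j'}\big).
\]
Since $xN'(x)=x^2(2-x)/(1-x)^2>0$ for $0\ne x<1$, the Hessian of $\psi$ is the Laplacian of a complete graph with positive weights. Its nullspace is $\operatorname{span}\{\ones\}$, so $\psi$ is strictly convex once one coordinate is fixed. The gradient at $z$ is the difference of the two sums in \eqref{eq:balance} and therefore vanishes. The gradient at $0$ vanishes by symmetry. Hence $z$ is constant and $X=vv^\top$.

\textbf{Step 3: two nonzero values.}
By \eqref{eq:balance}, each nonzero $v_i$ solves
\[
h(v_i)=\gamma,\qquad h(x)=\sum_kv_k^2\,\frac{1-x^2}{1-v_kx}.
\]
On $(-1,1)$ we have $h''(x)=-2\sum_kv_k^2(1-v_k^2)/(1-v_kx)^3<0$. Thus the nonzero coordinates take at most two values. As $v\perp\ones$, there are exactly two, $v_-<0<v_+$, and $h'(v_-)>0>h'(v_+)$.

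\textbf{Step 4: neither value is repeated.}
Suppose $v_i=v_j\ne0$ with $i\ne j$, and replace $v$ by $v+\epsilon(e_i-e_j)$. We have $H(vv^\top)=-\gamma\sum_k\log(1-v_k^2)-\sum_{k,l}\zeta(v_kv_l)$. The change in $H$ is therefore $\epsilon^2\Phi''(v_i)+O(\epsilon^4)$, where
\[
\Phi(x)=-\gamma\log(1-x^2)-2\sum_k\zeta(xv_k),\qquad
\Phi'(x)=\frac{2x(\gamma-h(x))}{1-x^2}.
\]
But $\Phi''(v_i)=-2v_ih'(v_i)/(1-v_i^2)>0$, which contradicts local maximality.

Hence $v=c(e_i-e_j)$ for some $i\ne j$. The equation $h(c)=2c^2/(1+c^2)=\gamma$ gives $c^2=\theta$. A global maximizer exists and all the listed matrices have the same value, so each of them is a global maximizer.
\end{proof}

\section{Proof of Theorem~\ref{thm:main} when $q\le n/2$}
\label{app:large}
\begin{lemma}[Projection inequality]
\label{lem:projection}
Let $K$ be an orthogonal projection on $\R^n$ of rank $q\le n/2$ with $K\ones=\ones$, and let $\pi$ be an equitable partition into $q$ blocks. Then $H(\gamma K)\ge H(\gamma K^\pi)$. Equality holds only if $K$ is itself the averaging projection of an equitable partition.
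\end{lemma}

\begin{proof}
Let $m=\lfloor n/q\rfloor\ge2$ and $\ell_i=K_{ii}=\sum_jK_{ij}^2$. Each $\ell_i$ is positive because $K\ones=\ones$. Expanding the logarithms gives
\[
H(\gamma K)=\sum_{k\ge0}\alpha_kS_k(K),\qquad
\alpha_k=\frac{\gamma^{k+2}}{(k+1)(k+2)},\qquad
S_k(K)=(k+2)\sum_i\ell_i^{k+1}-(k+1)\sum_{i,j}K_{ij}^{k+2}.
\]
This remains valid when $\gamma\ell_i=1$, since that diagonal term then telescopes to $A(1)=1$. Note that $S_0(K)=q$ and $S_k(K^\pi)=\sum_{B\in\pi}|B|^{-k}$.

\textbf{Step 1: reduction to one row.}
Define $p_{ij}=K_{ij}^2/(\ell_i\ell_j)\in[0,1]$ and the effective block size $M_i=\sum_jp_{ij}$. Then
\begin{equation}
\label{eq:moments}
\sum_jp_{ij}\ell_j=1,\qquad\sum_i\ell_i=q,\qquad\sum_i\ell_iM_i=n .
\end{equation}
For $k\ge1$ let $w_k(p)=k+2-(k+1)p^{k/2}\ge1$. The inequality $|K_{ij}|^k\le p_{ij}^{k/2}(\ell_i^k+\ell_j^k)/2$ and the symmetry of $K$ give
\[
S_k(K)\ge\sum_{i,j}K_{ij}^2\,\ell_j^k\,w_k(p_{ij})=\sum_i\ell_iR_{ik},\qquad
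R_{ik}:=\sum_jp_{ij}\,w_k(p_{ij})\,\ell_j^{k+1}.
\]
Put $f_k(p)=p\,w_k(p)^{-1/k}$. H\"older's inequality, applied to the first identity in \eqref{eq:moments}, yields
\begin{equation}
\label{eq:holder}
R_{ik}\ge\Big(\sum_jf_k(p_{ij})\Big)^{-k}\ge M_i^{-k}.
\end{equation}
Let $\sigma_k$ be the affine function that agrees with $x^{-k}$ at $m$ and $m+1$. By \eqref{eq:moments}, $\sum_i\ell_i\sigma_k(M_i)=q\,\sigma_k(n/q)=S_k(K^\pi)$. It therefore suffices to prove, for each $i$, that
\begin{equation}
\label{eq:rowgoal}
\sum_{k\ge1}\alpha_k\big(R_{ik}-\sigma_k(M_i)\big)\ge0 .
\end{equation}

Fix $i$ and write $M=M_i$. If $M\notin(m,m+1)$, every term is nonnegative by \eqref{eq:holder} and convexity of $x^{-k}$. In that case the term $k=1$ vanishes only if
\begin{equation}
\label{eq:roweq}
M\in\{m,m+1\},\qquad p_{ij}\in\{0,1\}\ \text{for all }j,\qquad \ell_j=1/M\ \text{whenever }p_{ij}=1 .
\end{equation}

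\textbf{Step 2: fractional sizes.}
Now let $M=m+\varphi$ with $0<\varphi<1$, and put $c=\sqrt\varphi$. We show that \eqref{eq:rowgoal} is strict. By the binomial series, $f_k$ is a nonnegative combination of powers of $p$ with exponents at least one. It is thus convex, with $f_k(0)=0$ and $f_k(1)=1$. A convex function on $\{p\in[0,1]^n:\sum_jp_j=M\}$ is largest at a vertex, so
\begin{equation}
\label{eq:vertex}
R_{ik}\ge(m+f_k(\varphi))^{-k}.
\end{equation}
For $k=1$ we have $f_1(\varphi)=\varphi/(3-2c)$, and \eqref{eq:vertex} becomes
\begin{equation}
\label{eq:surplus}
R_{i1}-\sigma_1(M)\ge\varphi(1-\varphi)\,b,\qquad
b=\frac{2m-1-c}{m(m+1)(1+c)(3m-2mc+c^2)} .
\end{equation}
For every $k$, \eqref{eq:holder} and the error formula for linear interpolation give
\begin{equation}
\label{eq:deficit}
R_{ik}-\sigma_k(M)\ge-\varphi(1-\varphi)\,d_k(M),\qquad
d_k(M)=\frac{h_{k-1}\big(\frac1m,\frac1M,\frac1{m+1}\big)}{m(m+1)M}.
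\end{equation}
Here $d_k(M)$ is the second divided difference of $x^{-k}$ at $m,M,m+1$, and $h_{k-1}$ is the sum of all $k(k+1)/2$ monomials of degree $k-1$ in three variables.

\textbf{Step 3: the case $m\ge3$.}
Since $3m-2mc+c^2=m+1+(1-c)(2m-1-c)$,
\[
\frac1{m(m+1)b}=\frac{(1+c)(m+1)}{2m-1-c}+1-c^2\le\frac{2m}{m-1}.
\]
With $\Gamma=\gamma^3/(2m^2(m+1))$, this gives $\alpha_1b\ge\Gamma(m-1)/6\ge\Gamma/3$. On the other hand,
\[
\sum_{k\ge2}\alpha_kd_k(M)\le\Gamma\sum_{k\ge2}\frac k{k+2}\,m^{1-k}
<\Gamma\Big(\frac1{2m}+\frac1{m(m-1)}\Big)\le\frac\Gamma3 .
\]
By \eqref{eq:surplus} and \eqref{eq:deficit}, inequality \eqref{eq:rowgoal} is strict.

\textbf{Step 4: the case $m=2$.}
Here $M=2+c^2$. We have $Mb\ge1/8$, because
\[
4(2+c^2)(3-c)-3(1+c)(6-4c+c^2)=6-14c+21c^2-7c^3\ge6-14c(1-c)>0 .
\]
Thus $M\alpha_1b\ge\gamma^3/48$.

The term $k=2$ of \eqref{eq:rowgoal} is nonnegative. To see this, put $u=\sqrt{4-3\varphi}\in(1,2)$. Then $2+f_2(\varphi)=(4+6u-u^2)/(3u)$ and $\sigma_2(M)=(7+5u^2)/108$. The claim follows from \eqref{eq:vertex} and
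\[
972u^2-(4+6u-u^2)^2(7+5u^2)=(u-1)(2-u)(5u^4-45u^3+2u^2+252u+56)\ge0,
\]
where the last factor is positive since $45u^3\le180u$.

For $k\ge3$, the product $Md_k(M)$ decreases in $M$, and $d_k(2)=3^{-k}-2^{-k}+k2^{-k-1}$. Let
\[
\Lambda(x)=\sum_{k\ge0}\frac{x^{-k}}{(k+1)(k+2)}=x-x(x-1)\log\frac x{x-1}.
\]
Then $\sum_{k\ge1}d_k(2)/((k+1)(k+2))=\Lambda(3)-\Lambda(2)-\Lambda'(2)=11\log2-6\log3-1$. Removing the terms $k=1,2$ gives
\[
M\sum_{k\ge3}\alpha_kd_k(M)\le2\gamma^3\Big(11\log2-6\log3-1-\frac1{72}-\frac1{108}\Big)<0.0197\,\gamma^3<\frac{\gamma^3}{48}.
\]
Hence \eqref{eq:rowgoal} is again strict.

\textbf{Step 5: equality.}
Equality in the lemma forces \eqref{eq:roweq} for every $i$. The condition $p_{ij}=1$ says that $Ke_i$ and $Ke_j$ are parallel, which is an equivalence relation. So $K$ is block diagonal, and each block has size $M\in\{m,m+1\}$ and entries $\pm1/M$. Since $K\ones=\ones$, all signs are positive.
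\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} for $q\le n/2$]
Let $P=J-X$ be a maximizer. By Proposition~\ref{prop:ds}, $\ker X$ contains $\ones$ and has dimension at least $q$. Let $K$ project onto a $q$-dimensional subspace of $\ker X$ that contains $\ones$. Then $\langle X,K\rangle=0$. Proposition~\ref{prop:dual}, Lemma~\ref{lem:projection}, and \eqref{eq:tight} give
\[
F(P)\le nA(\gamma)-H(\gamma K)\le nA(\gamma)-H(\gamma K^\pi)=F(P^\pi)
\]
for every equitable $\pi$ with $q$ blocks. As $P^\pi\in\M_r$, both inequalities are equalities. Therefore $K=K^\pi$ for one such $\pi$, and $P_{ij}(1-\gamma K^\pi_{ij})=Q_{ij}$. Since $K^\pi_{ij}\le1/2$, this determines $P=P^\pi$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main} when $q>n/2$}
\label{app:small}
Let $\eta(u)=\zeta(-u)=u-\log(1+u)$ and $\mu=G(2)=2(A(\theta)-\eta(\theta))$. We have $\zeta(x)\ge\eta(|x|)$, with equality exactly when $x\le0$. Define
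\[
\widetilde H(X)=\sum_iA(X_{ii})-\sum_{i\ne j}\eta(|X_{ij}|)
\]
on the set $\mathcal X$ of symmetric matrices that have diagonal entries at most one and at most $r-1$ positive eigenvalues. This set is closed and the superlevel sets of $\widetilde H$ are compact, so a maximizer exists.

\begin{lemma}[Structure of a relaxed maximizer]
\label{lem:structure}
Let $X$ maximize $\widetilde H$ on $\mathcal X$, and let $x_i=X_{ii}$. Then $X\succeq0$, $x_i\le\gamma$, and $|X_{ij}|\le\theta$ for $i\ne j$. Moreover, there are $y_i\in[0,\gamma]$ with
\begin{equation}
\label{eq:rowid}
(1-x_i)(1-y_i)=1-\gamma,\qquad\sum_{j\ne i}\frac{X_{ij}^2}{1+|X_{ij}|}=x_iy_i .
\end{equation}
\end{lemma}

\begin{proof}
Congruence preserves inertia. Hence $L=I$ is a local maximizer of the $C^1$ function $L\mapsto\widetilde H(LXL^\top)$ subject to $(LXL^\top)_{ii}\le1$. If $\gamma<1$, no constraint is active. If $\gamma=1$, the gradients $2e_ie_i^\top X$ of the active constraints are nonzero and occupy different rows, so they are linearly independent. In both cases the KKT conditions read $YX=0$, where $Y$ is symmetric,
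\[
Y_{ij}=-\frac{X_{ij}}{1+|X_{ij}|}\quad(i\ne j),\qquad Y_{ii}=y_i\le1,\qquad(1-x_i)(1-y_i)=1-\gamma .
\]
Indeed, $y_i=A'(x_i)$ when $\gamma<1$, and $1-y_i$ is the multiplier of the $i$th constraint when $\gamma=1$. The diagonal of $YX=0$ is the second identity in \eqref{eq:rowid}.

Let $T=X+Y$. For $i\ne j$ we have $|T_{ij}|=X_{ij}^2/(1+|X_{ij}|)$, and therefore
\[
T_{ii}=\gamma+x_iy_i=\gamma+\sum_{j\ne i}|T_{ij}| .
\]
Thus $T\succeq\gamma I$. Because $YX=XY=0$, an eigenvector of $X$ or $Y$ with nonzero eigenvalue is an eigenvector of $T$ with the same eigenvalue. Hence $X,Y\succeq0$. In particular $x_i,y_i\ge0$, and then $x_i,y_i\le\gamma$.

Finally, let $u=|X_{ij}|$ with $i\ne j$. Semidefiniteness gives $u\le\sqrt{x_ix_j}$ and $u/(1+u)\le\sqrt{y_iy_j}$. Using $\sqrt{(1-a)(1-b)}\le1-\sqrt{ab}$ on $[0,1]^2$, we obtain
\[
\frac{1-\theta}{1+\theta}=1-\gamma=\sqrt{(1-x_i)(1-x_j)}\sqrt{(1-y_i)(1-y_j)}\le\frac{1-u}{1+u},
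\]
so $u\le\theta$.
\end{proof}

\begin{lemma}[Row inequality]
\label{lem:row}
Let $x\in(0,\gamma]$, $y\in[0,\gamma]$, and finitely many $u_j\in[0,\theta]$ satisfy $(1-x)(1-y)=1-\gamma$ and $\sum_ju_j^2/(1+u_j)=xy$. Then
\begin{equation}
\label{eq:row}
A(x)-\sum_j\eta(u_j)\le\mu\,\frac{x^2}{x^2+\sum_ju_j^2}.
\end{equation}
Equality requires that $x=\theta$, that one $u_j$ equals $\theta$, and that the others vanish.
\end{lemma}

\begin{proof}
\textbf{Step 1: constants.}
Define
\[
\beta_\pm=\theta\int_0^1\frac{\xi(1-\xi)}{1\mp\theta\xi}\,d\xi,\qquad
\varepsilon=\beta_+-\beta_-,\qquad
\delta=\frac{2-\theta}\theta\,\varepsilon-2\beta_-,\qquad
\kappa_*=\frac{(1+\varepsilon)\theta}{2(1+\theta)} .
\]
With $c_k=1/((k+2)(k+3))$ we have $\beta_\pm=\sum_{k\ge0}(\pm1)^kc_k\theta^{k+1}$. Hence
\[
\varepsilon=2\sum_{k\text{ odd}}c_k\theta^{k+1},\qquad
\delta=\sum_{k\text{ odd}}(4c_k-2c_{k-1})\theta^k .
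\]
Both series have nonnegative coefficients, and at $\theta=1$ they equal $2\log2-1$ and $6\log2-4$. Together with $1+\theta\xi\le2$, this gives
\begin{equation}
\label{eq:const1}
\theta^2/6\le\varepsilon<0.4,\qquad0\le\delta<0.16\,\theta,\qquad2\beta_-\ge\theta/6>\delta .
\end{equation}
From $(1+\theta)/(1+\theta\xi)\le1+\theta(1-\xi)$ and $\varepsilon\ge\theta^2/6$ we also get
\[
\beta_-\le\frac{\theta(2+\theta)}{12(1+\theta)},\qquad
\kappa_*\ge\frac{\theta(6+\theta^2)}{12(1+\theta)} .
\]
Since $4(6+\theta^2)\ge9(2+\theta)$ and $4-\theta+\theta^2\ge2(1+\theta)$, it follows that
\begin{equation}
\label{eq:const2}
\kappa_*\ge\tfrac94\beta_-,\qquad\kappa_*-\beta_-\ge\theta/6>\delta .
\end{equation}

\textbf{Step 2: normalization.}
Put
\[
z=\frac x\theta,\qquad w=\frac{2y}\gamma,\qquad a=1-z,\qquad\tau=\frac{z+w}2-1>-1,
\]
\[
v_j=\frac{u_j}\theta,\qquad\nu_j=\frac{(1+\theta)v_j^2}{1+\theta v_j}\in[v_j^2,1],\qquad E=\sum_j\nu_j(1-v_j)\ge0 .
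\]
The two hypotheses become $2\tau=\theta z(w-1)$ and $\sum_j\nu_j=zw$. Since $w=1+a+2\tau$, they imply
\begin{equation}
\label{eq:algebra}
a=a^2+2a\tau+\frac{2(1-\theta)}\theta\,\tau,\qquad
z^2+\sum_jv_j^2=2z(1+\tau)-\frac{\theta E}{1+\theta}.
\end{equation}

We multiply \eqref{eq:row} by $(1+\theta)/\theta^2$ and use $\zeta(x)=x^2\int_0^1\xi(1-x\xi)^{-1}d\xi$. For $\theta<1$,
\[
\frac{1+\theta}{\theta^2}A(\theta z)=2z-z^2\chi(z),\qquad
\chi(z)=\int_0^1\frac{(1-\theta)\xi}{1-\theta z\xi}\,d\xi .
\]
The function $\chi$ is convex and $\chi(1)=\frac12-\beta_+$. Also $(z^2\chi)'=(1-\theta)z/(1-\theta z)$ equals one at $z=1$, so $\chi'(1)=2\beta_+$. Therefore
\[
\chi(z)\ge\tfrac12-\beta_+(3-2z),
\]
with equality at $z=1$. For $\theta=1$ the same identity for $A$ and the same bound hold with $\chi=0$, because then $\beta_+=\frac12$ and $z\le1$. Similarly,
\[
\frac{1+\theta}{\theta^2}\eta(\theta v_j)
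=\nu_j\Big(\frac12+\theta v_j\int_0^1\frac{\xi(1-\xi)}{1+\theta v_j\xi}\,d\xi\Big)
\ge\nu_j\Big(\frac12+\beta_-v_j\Big),
\]
with equality at $v_j=1$. In particular, $(1+\theta)\mu/\theta^2=2(1+\varepsilon)$.

\textbf{Step 3: a lower bound on the gap.}
By these estimates, the scaled left side of \eqref{eq:row} is at most
\[
z(1-\tau)+\beta_+z^2(3-2z)-\beta_-zw+\beta_-E .
\]
By \eqref{eq:algebra} and convexity of the reciprocal, the scaled right side is at least
\[
\frac{(1+\varepsilon)z}{1+\tau}+\frac{\kappa_*E}{(1+\tau)^2}.
\]
Let $\Delta$ be the scaled right side minus the scaled left side, divided by $z$, and let $\kappa(\tau)=\kappa_*/(1+\tau)^2-\beta_-$. Using $z(3-2z)=1+a-2a^2$ and $w=1+a+2\tau$, we find
\[
\Delta\ge\frac{(1+\varepsilon)\tau^2}{1+\tau}-(\varepsilon-2\beta_-)\tau-\varepsilon a+2\beta_+a^2+\kappa(\tau)\frac Ez .
\]
Substitute the first identity of \eqref{eq:algebra} into the term $-\varepsilon a$, and discard the square $\varepsilon(a-\tau)^2$. This leaves
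\begin{equation}
\label{eq:gap}
\Delta\ge\frac{\tau^2(1-\varepsilon\tau)}{1+\tau}-\delta\tau+2\beta_-a^2+\kappa(\tau)\frac Ez .
\end{equation}
If $\tau\le0$, then $\kappa(\tau)\ge\kappa(0)>0$ and all four terms are nonnegative. They vanish together only if $\tau=a=E=0$. In that event $z=w=1$, each $v_j$ is $0$ or $1$, and $\sum_j\nu_j=1$. This is the stated equality case.

\textbf{Step 4: the case $\tau>0$.}
Now $w>1$, that is, $y>\gamma/2$. Hence $z\le1$: for $\gamma<1$ this follows from $(1-x)(1-y)=(1-\theta)(1-\gamma/2)$, and for $\gamma=1$ it is automatic. As $w\le2$, we have $\tau\le z/2\le1/2$. We claim that
\begin{equation}
\label{eq:integrality}
E/z\ge(1-2\tau)\max\{\tau-a^2,0\}.
\end{equation}
We may assume $\tau>a^2$. Then $z>1/2$, since otherwise $\tau\le1/4\le a^2$. The number $\varphi=zw-1=2\tau z-a^2$ thus satisfies $0<2z(\tau-a^2)\le\varphi\le2\tau\le1$. The $\nu_j$ lie in $[0,1]$ and sum to $1+\varphi$, so concavity gives $\sum_j\nu_j(1-\nu_j)\ge\varphi(1-\varphi)$. Since $1-v_j\ge(1-v_j^2)/2\ge(1-\nu_j)/2$, we get $E\ge\varphi(1-\varphi)/2$, which proves \eqref{eq:integrality}.

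By \eqref{eq:const2}, $\kappa_*\le\frac95\kappa(0)$ and $\kappa(0)>\delta$. Hence
\[
\kappa(\tau)\ge\kappa(0)\Big[1-\frac95\Big(1-\frac1{(1+\tau)^2}\Big)\Big]\ge\delta\Big(1-\frac{3.6\,\tau}{1+\tau}\Big),
\]
where the square bracket is nonnegative because $\tau\le1/2$. With \eqref{eq:const1}, the number $\rho=\min\{2\beta_-,(1-2\tau)\kappa(\tau)\}\ge0$ satisfies
\[
\rho\ge\delta\Big(1-\frac{\tau(5.6-5.2\,\tau)}{1+\tau}\Big).
\]
By \eqref{eq:integrality}, the last two terms of \eqref{eq:gap} sum to at least $\rho\tau$. Therefore
\[
\Delta\ge\frac{\tau^2}{1+\tau}\big[1-\varepsilon\tau-\delta(5.6-5.2\,\tau)\big]
\ge\frac{\tau^2}{1+\tau}\,(0.104+0.432\,\tau)>0 . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} for $q>n/2$]
First let $X$ maximize $\widetilde H$ on $\mathcal X$. By Lemma~\ref{lem:structure}, $X\succeq0$. Hence $\rank X\le r-1$, and every row with $X_{ii}=0$ vanishes. Let $\Pi$ project onto the range of $X$. Since $X_{ii}=\langle\Pi e_i,Xe_i\rangle$, the Cauchy--Schwarz inequality gives
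\begin{equation}
\label{eq:leverage}
\sum_{i:X_{ii}>0}\frac{X_{ii}^2}{\sum_jX_{ij}^2}\le\sum_i\Pi_{ii}=\rank X .
\end{equation}
Applying Lemma~\ref{lem:row} to each nonzero row shows that $\max_{\mathcal X}\widetilde H\le(r-1)\mu$.

Now let $P=J-X$ maximize $F$ on $\M_r$, and let $X_s=(X+X^\top)/2$. The quadratic form of $X_s$ vanishes on $\ker X$, which has dimension at least $n-r+1$. Hence $X_s\in\mathcal X$. An equitable partition $\pi$ into $q$ blocks has $r-1$ pairs and otherwise singletons, so
\[
(r-1)\mu=F(P^\pi)\le H(X)\le H(X_s)\le\widetilde H(X_s)\le(r-1)\mu .
\]
Equality holds throughout. Strict convexity of $\zeta$ gives $X=X_s$, and $H(X)=\widetilde H(X)$ gives $X_{ij}\le0$ for $i\ne j$. Moreover, $X$ maximizes $\widetilde H$, has rank $r-1$, and attains equality in Lemma~\ref{lem:row} in each nonzero row. Each such row therefore has diagonal entry $\theta$ and a single further nonzero entry, equal to $-\theta$. By symmetry these entries form $r-1$ disjoint pairs, so $P$ has the stated form.
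\end{proof}

\section{Proof of the attainment theorem}
\label{app:latent}
\begin{proof}[Proof of Theorem~\ref{thm:latent}]
The maximizers in Theorem~\ref{thm:main} are relabelings of a single matrix $P^\pi$, and $\M_r^+$ is compact. Hence the two models have the same maximizers if $P^\pi\in\M_r^+$, and different optimal values otherwise.

\textbf{Part (i).}
Write $P^\pi=J-\theta WW^\top$, where the $r-1$ columns of $W$ are the vectors $e_i-e_j$ for the pairs $\{i,j\}$ of $\pi$. If $\theta\le\theta_r$, then scaling $C$ gives a solution of \eqref{eq:threshold} with $\vartheta=\theta$, and
\begin{equation}
\label{eq:factor}
P^\pi=(\ones_n\ones_r^\top+WC)\diag(\lambda)(\ones_n\ones_r^\top-WD)^\top
\end{equation}
is a nonnegative factorization.

Conversely, suppose $P^\pi\in\M_r^+$, and take a factorization \eqref{eq:shared}. Since $\rank P^\pi=r$, the factors have exactly $r$ columns, and these lie in the range of $P^\pi$. That range is spanned by $\ones$ and the columns of $W$. Let $\lambda=g/n$, which is a probability vector. Every column of $U\diag(\lambda)^{-1}$ and of $V\diag(\lambda)^{-1}$ sums to $n$. These two matrices therefore have the forms $\ones_n\ones_r^\top+WC$ and $\ones_n\ones_r^\top-WD$, and \eqref{eq:factor} holds. Nonnegativity places the entries of $C$ and $D$ in $[-1,1]$. The conditions $U\ones=V\ones=\ones$ give $C\lambda=D\lambda=0$. Expanding \eqref{eq:factor} then gives $C\diag(\lambda)D^\top=\theta I$, so $\theta\le\theta_r$.

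\textbf{Part (ii).}
Take $\lambda$ uniform and $C_{hk}=D_{hk}=\cos\big(\pi h(2k-1)/(2r)\big)$. The orthogonality relations of the discrete cosine transform give \eqref{eq:threshold} with $\vartheta=1/2$.

If a Hadamard matrix of order $r$ exists, change the signs of its columns so that the first row is $\ones^\top$. Its other rows give $C=D$ with $\vartheta=1$ and $\lambda$ uniform. Conversely, suppose \eqref{eq:threshold} holds with $\vartheta=1$. Add a row $\ones^\top$ to $C$ and to $D$ to obtain square matrices with $\widehat C\diag(\lambda)\widehat D^\top=I_r$. Then $\lambda>0$. The diagonal equations $\sum_k\lambda_kC_{hk}D_{hk}=1$ force $C_{hk}=D_{hk}\in\{-1,1\}$. It follows that $\widehat C^\top\widehat C=\diag(\lambda)^{-1}$. So $\widehat C$ is a square sign matrix with orthogonal columns, that is, a Hadamard matrix.

\textbf{Part (iii).}
By Rudin's theorem~\cite{Rudin}, there are signs $\epsilon_1,\epsilon_2,\dots$ such that $|\sum_{f=1}^N\epsilon_fz^f|\le5\sqrt N$ for all $N$ and all complex $z$ with $|z|=1$. Since $\sum_B(|B|-1)=r-1$, we can choose integers $o_B$ so that the numbers $o_B+f$, for $1\le f<|B|$, enumerate $1,\dots,r-1$. Let $\cas=\cos+\sin$. For the $j$th state of a block $B$ of size $m$, and for $1\le k\le r$, set
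\[
Z_{(B,j),k}=\frac1{\sqrt m}\sum_{f=1}^{m-1}\epsilon_f\cas\Big(\frac{2\pi fj}m\Big)\cas\Big(\frac{2\pi(o_B+f)k}r\Big).
\]
Orthogonality of the discrete Hartley basis gives $Z\ones=0$ and $ZZ^\top/r=I-K^\pi$. The identity $\cas\alpha\cas\beta=\cos(\alpha-\beta)+\sin(\alpha+\beta)$ and Rudin's bound show that every entry of $Z$ has modulus at most $10$.

Multiply the rows of each block of size $m\ge2$ by $\sqrt{\omega_m}$ to obtain $\widetilde Z$. Since $\omega_m\le\omega_2=2\theta\le1/100$, the entries of $\widetilde Z$ lie in $[-1,1]$. Finally,
\[
P^\pi=\tfrac1r(\ones_n\ones_r^\top+\widetilde Z)(\ones_n\ones_r^\top-\widetilde Z)^\top,
\]
so $P^\pi\in\M_r^+$.
\end{proof}

\end{document}
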